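\documentclass[journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{booktabs}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newcommand{\CF}{\overline{\mathrm{CF}}^{\mathrm w}}
\newcommand{\tablenotes}[1]{\par\smallskip\noindent\begin{minipage}{\linewidth}\scriptsize\textit{Notes:} #1\end{minipage}\par}

\title{A Direct Hardness Proof for Coincidence-Maximizing Customer Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dividing electricity customers into groups of maximum weighted coincidence factor is strongly NP-hard, already for two groups, two intervals per day, and binary loads. The existing proof identifies unweighted Max-Cut as a special case, and so depends on the gadget reductions that make Max-Cut hard. We give a four-paragraph proof that assumes only the NP-hardness of satisfiability. It uses one customer and one day for each literal occurrence, plus one additional customer. Every group peak then equals the size of the group or falls short of it by one, and the objective counts the vertices of a clique. The same instances show that the best gain over leaving the customers ungrouped is hard to approximate.
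\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{T}{he} capacity needed to serve a group of electricity customers depends on whether their demands peak together. The coincidence factor (CF) measures this by dividing the peak of the combined load by the total of the individual peaks. G\'alvez, Martos Venturini, and Mondrzak \cite{galvez2026} recently proposed forming groups from smart-meter records by maximizing a weighted average of these factors. Their main theoretical result is that the problem is strongly NP-hard even in a very restricted setting, which motivates their use of local refinement.

The known routes to this result pass through Max-Cut. The proof in \cite{galvez2026} turns each edge of a graph into a day, so that the objective becomes an affine function of the cut size. It then invokes Garey et al.\ \cite{garey1976}, who reach unweighted Max-Cut from satisfiability (SAT) by way of 3-SAT and Max-2-SAT. Shorter derivations start from not-all-equal satisfiability \cite{papadimitriou1994} or from Independent Set \cite{notes}, but they still need a gadget for every clause or edge. A related literature concerns segmentation and biclustering \cite{kleinberg2004,wulff2013}. Wulff et al.\ \cite{wulff2013} reduce Max-Cut to biclustering with don't-care entries, and Feige \cite{feige2014} combines Max-Cut with Hadamard codes to show that hypercube 2-segmentation is NP-hard. The latter problem is a special case of coincidence maximization, so Feige's theorem gives a second, longer proof.

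We show that the Max-Cut stage can be dropped. In \cite{galvez2026}, a day tests whether one pair of customers is separated. A day can just as easily test whether one customer is separated from an entire list of others, and tests of this kind express the clique problem as it stands.

Three ingredients are borrowed. The graph of compatible literal occurrences is Karp's \cite{karp1972}. Counting only those selected vertices that conflict with no other selected vertex is the idea behind a known polynomial formula for the independence number; see Abello et al.\ \cite{abello2001}. Marking one side of a bipartition with an extra vertex is a standard device, used for example in \cite{notes}. What we add is a load pattern under which the weighted CF performs this count.

This note makes two contributions:
\begin{enumerate}
\item We prove the hardness result of \cite{galvez2026}, with all of its restrictions, directly from SAT and without clause or edge gadgets.
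\item We deduce from the same construction that the gain from grouping $N$ customers cannot be approximated within a factor $N^{1-\varepsilon}$ unless $\mathrm P=\mathrm{NP}$.
\end{enumerate}

Section~\ref{sec:method} states the problem and contains the whole hardness proof. Section~\ref{sec:comparison} compares it with earlier arguments and derives the approximation bound, and Section~\ref{sec:conclusion} closes the note.

\section{Hardness of Coincidence-Oriented Clustering}
\label{sec:method}

\subsection{Weighted Coincidence Objective}

We keep the notation of \cite{galvez2026}. There are $N$ customers, a set $\mathcal D$ of days, and $m$ intervals per day. Customer $i$ draws $\ell_{i,d}(t)\geq0$ in interval $t$ of day $d$. The individual peaks on day $d$ add up to $B_d=\sum_i\max_t\ell_{i,d}(t)$, and $\mathcal D^{+}$ is the set of days with $B_d>0$. The weighted CF of a partition $\mathcal C=\{C_1,\ldots,C_K\}$ of the customers is
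\begin{equation}
\CF(\mathcal C)=\frac{1}{|\mathcal D^{+}|}\sum_{d\in\mathcal D^{+}}\frac{1}{B_d}\sum_{k=1}^{K}\max_{t}\sum_{i\in C_k}\ell_{i,d}(t).
\label{eq:score}
\end{equation}
Given minimum group sizes $L_1,\ldots,L_K\geq1$, the clustering problem is
\begin{equation}
\max_{\mathcal C}\ \CF(\mathcal C)\quad\mathrm{s.t.}\quad |C_k|\geq L_k\ \text{ for all }k.
\label{eq:problem}
\end{equation}
It is strongly NP-hard if comparing its optimum with a rational threshold is NP-hard on instances in which all integers are polynomially bounded.

\subsection{Reduction From Satisfiability}
\label{sec:reduction}

The following statement is Proposition~1 of \cite{galvez2026}. Our proof uses a single external fact, Cook's theorem that deciding the satisfiability of a formula in conjunctive normal form is NP-hard \cite{cook1971}.

\begin{proposition}
\label{prop:hardness}
Let the number of days be part of the input. Then problem~\eqref{eq:problem} is strongly NP-hard, and it remains so when $K=m=2$, $L_1=L_2=1$, and every load is $0$ or $1$.
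\end{proposition}

\begin{IEEEproof}
Take a formula with $q\geq1$ clauses, none empty, and let $V$ be the set of its $n$ literal occurrences. Form a graph $G$ on $V$ by joining two occurrences if they lie in different clauses and are not negations of each other. The formula is satisfiable exactly when one literal can be chosen from each clause with no two contradictory, that is, exactly when $G$ has a clique of size $q$.

Create one customer and one day for each $v\in V$, and one more customer $z$, who is nobody's neighbor. On day $v$, \emph{everyone except $v$ has load one in the first interval, and $v$ and its neighbors have load one in the second}. All other loads are zero. Every individual peak is one, so $B_v=n+1$.

Fix a partition into two groups, and call $v\in V$ \emph{good} if all other members of its group are neighbors of $v$. No group's load can exceed its size. On day $v$, the group without $v$ reaches its size in the first interval. The group with $v$ falls short by one in the first interval, and reaches its size in the second exactly when $v$ is good. The two group peaks thus sum to $n+1$ if $v$ is good and to $n$ otherwise. If $g(\mathcal C)$ vertices are good, then
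\begin{equation}
\CF(\mathcal C)=\frac{n^2+g(\mathcal C)}{n(n+1)}.
\label{eq:count}
\end{equation}

All good vertices lie in the group without $z$, so they form a clique. Conversely, a nonempty clique and the remaining customers form two nonempty groups, and every vertex of the clique is then good. Hence the optimum is at least $(n^2+q)/(n^2+n)$ if and only if the formula is satisfiable. The instance is built in polynomial time and contains no integer larger than $n^2+n$, which gives strong NP-hardness.
\end{IEEEproof}

Table~\ref{tab:example} illustrates the loads for a graph with three vertices.

\begin{table}[!t]
\centering
\caption{Load profiles for the path $a$--$b$--$c$}
\label{tab:example}
\begingroup\scriptsize\setlength{\tabcolsep}{0pt}
\begin{tabular*}{\columnwidth}{@{\extracolsep{\fill}}cccccccc@{}}
\toprule
 & \multicolumn{4}{c}{Customers} & \multicolumn{2}{c}{Groups} & \\
\cmidrule(lr){2-5}\cmidrule(lr){6-7}
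Day & $a$ & $b$ & $c$ & $z$ & $\{a,b\}$ & $\{c,z\}$ & Sum of peaks\\
\midrule
$a$ & $(0,1)$ & $(1,1)$ & $(1,0)$ & $(1,0)$ & $(1,2)$ & $(2,0)$ & $4$\\
$b$ & $(1,1)$ & $(0,1)$ & $(1,1)$ & $(1,0)$ & $(1,2)$ & $(2,1)$ & $4$\\
$c$ & $(1,0)$ & $(1,1)$ & $(0,1)$ & $(1,0)$ & $(2,1)$ & $(1,1)$ & $3$\\
\bottomrule
\end{tabular*}
\endgroup
\tablenotes{Here $n=3$ and the good vertices are $a$ and $b$. The weighted CF is $11/12$, in agreement with \eqref{eq:count}.}
\end{table}

\section{Comparison With Earlier Reductions}
\label{sec:comparison}

This section describes what the new proof removes and what else its instances yield. Proposition~\ref{prop:hardness} does not depend on it.

\subsection{Intermediate Problems and Gadgets}

Table~\ref{tab:routes} traces each argument back to satisfiability. The step from Max-Cut to \eqref{eq:problem} in \cite{galvez2026} is short, and about as long as our step from Clique. The difference lies in what must precede it. Hardness of Clique takes the three sentences that open our proof, whereas hardness of Max-Cut needs a construction and an analysis of its own.

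\begin{table}[!t]
\centering
\caption{Routes from satisfiability to Proposition~\ref{prop:hardness}}
\label{tab:routes}
\begingroup\scriptsize\setlength{\tabcolsep}{0pt}
\begin{tabular*}{\columnwidth}{@{\extracolsep{\fill}}lll@{}}
\toprule
Proof & Intermediate problems & Auxiliary constructions\\
\midrule
\cite{galvez2026} with \cite{garey1976} & 3-SAT, Max-2-SAT, & Ten clauses per clause,\\
 & Max-Cut & then a graph construction\\
\addlinespace[2pt]
\cite{galvez2026} with \cite{papadimitriou1994} & Not-all-equal 3-SAT, & A triangle per clause,\\
 & multigraph Max-Cut & parallel edges per variable\\
\addlinespace[2pt]
\cite{galvez2026} with \cite{notes} & Independent Set, & One extra vertex; two vertices\\
 & Max-Cut & and five edges per edge\\
\addlinespace[2pt]
\cite{feige2014} & Any route to Max-Cut, & Those of that route,\\
 & hypercube 2-segmentation & and Hadamard codes\\
\addlinespace[2pt]
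This note & Clique & One extra customer\\
\bottomrule
\end{tabular*}
\endgroup
\tablenotes{The route of \cite{papadimitriou1994} begins with satisfiability of Boolean circuits. The last route is written out in full in Section~\ref{sec:reduction}.}
\end{table}

The closest comparison is with the route through Independent Set, whose first step is ours up to complementing the graph. That route then replaces every edge by a five-edge gadget, evaluates the gadget in three cases, repairs an arbitrary cut so that it yields an independent set, and finally translates cuts into loads. Our proof goes from the graph straight to the loads. It needs no repair step, because the good vertices of \emph{every} partition into two groups already form a clique.

Feige's theorem \cite{feige2014} says more than Proposition~\ref{prop:hardness}. It concerns instances in which every daily profile is $(1,0)$ or $(0,1)$, so that a group's peak is the number of its members having the majority profile. The reduction of \cite{galvez2026} also uses the profile $(0,0)$, and ours uses $(1,1)$, so neither recovers that further restriction.

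\subsection{Approximating the Gain From Grouping}

Define the \emph{gain} of a partition as its weighted CF minus the weighted CF of the single group of all customers. In the instances of \cite{galvez2026}, the gain is proportional to the cut size, so a greedy cut attains at least half of the optimum. Our instances rule out any such guarantee in general. We use Zuckerman's theorem that, for every $\delta>0$, approximating the largest clique of an $n$-vertex graph within a factor $n^{1-\delta}$ is NP-hard \cite{zuckerman2007}.

\begin{proposition}
\label{prop:gain}
Fix $0<\varepsilon<1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a feasible partition whose gain is at least the optimal gain divided by $N^{1-\varepsilon}$, even under the restrictions of Proposition~\ref{prop:hardness}.
\end{proposition}

\begin{IEEEproof}
The last three paragraphs of the preceding proof establish \eqref{eq:count} for any graph $G$ with $n\geq1$ vertices, and show that the maximum of $g(\mathcal C)$ is the size of a largest clique. On each day, the whole population draws $n$ in the first interval and at most $n$ in the second, when $z$ draws nothing. The single group therefore scores $n/(n+1)$, and by \eqref{eq:count} the gain of $\mathcal C$ is $g(\mathcal C)/(n^2+n)$.

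The good vertices of the partition returned by such an algorithm would thus form a clique within a factor $(n+1)^{1-\varepsilon}$ of the largest. This factor is at most $n^{1-\varepsilon/2}$ once $n$ exceeds a constant, and smaller graphs can be solved by enumeration. Zuckerman's theorem then gives $\mathrm P=\mathrm{NP}$.
\end{IEEEproof}

This bound concerns the gain only. With two intervals, the weighted CF itself lies between $1/2$ and $1$ for every partition.

\section{Conclusion}
\label{sec:conclusion}

A single day with two intervals and binary loads can check whether a customer is compatible with everyone else in its group. With one such day per vertex and one additional customer, maximizing weighted CF over two groups amounts to finding a largest clique. This proves the hardness result of \cite{galvez2026} from Cook's theorem alone, and it shows that the gain from grouping is hard to approximate. Both are worst-case statements, and they do not limit how well refinement methods may perform on measured loads.

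\end{document}
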